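# Overlaps of a spherical spin glass model with many microscopic external fields

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the joint Gibbs law of the overlaps of a spin with $k$ independent Gaussian fields in the 2-spin spherical Sherrington–Kirkpatrick model. The temperature $T<1$ is fixed, the combined field strength is $O(N^{-1/2})$, and $k=o(N)$. For one field, Collins-Woodfin proved that the rescaled overlap is asymptotically a Gaussian variable plus an independent Bernoulli variable. We determine how far this description extends, in total variation and for typical disorder. Its explicit form holds exactly when $k=o(N^{1/3})$, and a version with corrected parameters holds exactly when $k=o(N^{2/3})$. For $k\gg N^{2/3}$ no choice of parameters helps. Our main result is that the number of Gaussians then needed in an approximating mixture is $\exp(\Theta(k^3/N^2))$. For $k\gg N^{1/3}$, the number of product measures needed is $\exp(\Theta(\min\{k^3/N,(k^4/N)^{1/3}\}))$.

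## 1 Introduction

### 1.1 Model set-up and notations

In the spherical Sherrington–Kirkpatrick (SSK) model, the spin $\sigma$ lies on the sphere of radius $\sqrt N$ in $\mathbb R^N$. Let $M$ be an $N\times N$ GOE matrix, with variance $1/N$ off the diagonal and $2/N$ on it. Let $G$ be an independent $k\times N$ standard Gaussian matrix, whose rows $\mathbf g_1,\dots,\mathbf g_k$ are the external fields. We call $(M,G)$ the disorder. The vector of rescaled overlaps and the Hamiltonian are
$$Y=\frac{G\sigma}{\sqrt N},\qquad \mathcal H(\sigma)=-\frac12\sigma\cdot M\sigma-\mathbf H\cdot Y,$$
where $\mathbf H\in\mathbb R^k$ is deterministic. The Gibbs measure has density proportional to $e^{-\beta\mathcal H}$ on the sphere, where $\beta=1/T$. We write $\mu$ for the law of $Y$ under this measure. Throughout, we assume that
$$T\in(0,1)\text{ is fixed},\qquad \sup_N|\mathbf H|<\infty,\qquad 1\le k=k(N)=o(N).\tag{1.1}$$

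Let $\lambda_1>\dots>\lambda_N$ be the eigenvalues of $M$, with unit eigenvectors $\mathbf u_i$. The vectors $\mathbf n_i=G\mathbf u_i$ are i.i.d. standard Gaussian in $\mathbb R^k$ and independent of $M$. For $i\ge2$ and $m\ge1$, set
$$w_i=\frac1{N(\lambda_1-\lambda_i)},\qquad s_m=\sum_{i>m}w_i,\qquad \Sigma_m=\sum_{i>m}w_i\mathbf n_i\mathbf n_i^{\mathsf T},$$
and let $\Sigma=\Sigma_1$, $q=1-T$ and $q_N=(1-Ts_1)_+$.

We write $d(\cdot,\cdot)\in[0,1]$ for total variation distance and $\Phi$ for the standard normal distribution function. The operator and Hilbert–Schmidt norms are $\|\cdot\|$ and $\|\cdot\|_{\rm HS}$.

### 1.2 Background

The SSK model was introduced by Kosterlitz, Thouless and Jones [KTJ]. Its low temperature phase is governed by the edge of the spectrum of $M$. This was shown for the free energy by Baik and Lee [BL] and for the replica overlap by Landon and Sosoe [LS1]. Vanishing external fields were studied in [BCLW, LS2].

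The overlap with a single field of strength $N^{-1/2}$ was computed heuristically in [BCLW] and rigorously by Collins-Woodfin [CW]. The result of [CW] is that, with probability at least $1-N^{-\varepsilon/10}$, the moment generating function of $\mu$ agrees up to relative error $O(N^{-1/21+\varepsilon/7})$ with that of
$$\nu=\sum_\pm p_\pm\,\mathcal N\big(\mathbf H\pm\sqrt q\,\mathbf n_1,\;TI\big),\qquad p_\pm=\frac{e^{\pm\beta\sqrt q\,\mathbf H\cdot\mathbf n_1}}{2\cosh(\beta\sqrt q\,\mathbf H\cdot\mathbf n_1)}.\tag{1.2}$$
Although that result concerns $k=1$, the formula makes sense for every $k$. It describes a Gaussian vector plus an independent Bernoulli vector.

At infinite temperature, any $o(N)$ spins are close to a single Gaussian law [DF]. Wee and Tatikonda [WT] treat a fixed number of Gaussian projections of measures whose norm and replica overlap concentrate. Marginals of growing dimension have been studied for Curie–Weiss type and Hopfield models [BZ, JKL, GLS, Lö]. Approximation by mixtures of product measures in transportation distance is developed in [EG, Au].

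### 1.3 Scope and organization of this paper

We ask how many overlaps a formula like (1.2) can describe at once, even if its parameters are chosen freely and the Bernoulli variable is replaced by one with $K$ values. Under (1.1), we answer this with matching upper and lower bounds.

Section 2 states the results and Section 3 collects the tools. Sections 4, 5 and 6 prove the three theorems. Section 7 proves the approximation lemmas used along the way.

## 2 Summary of main theorems

Let $\Delta^{\rm Gauss}_K$ be the infimum of $d(\mu,\pi)$ over all mixtures $\pi$ of at most $K$ Gaussian measures on $\mathbb R^k$. The weights, means and covariances are arbitrary and may depend on the disorder. Below, $K=K(N)\ge2$ is any deterministic sequence of integers.

**Theorem 2.1.** *Assume (1.1). Then, in probability,*
$$\Delta^{\rm Gauss}_K\to0\quad\text{if }\ \frac{k^3}{N^2\log K}\to0,\qquad\qquad \Delta^{\rm Gauss}_K\to1\quad\text{if }\ \frac{k^3}{N^2\log K}\to\infty.$$

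In particular, for $k\gg N^{2/3}$ the law $\mu$ is asymptotically singular to every Gaussian-plus-Bernoulli law. In that range, let $K_\delta$ be the least $K$ with $\Delta_K^{\rm Gauss}\le\delta$, for a fixed $\delta\in(0,1)$. Since the theorem applies to every sequence $K$, both $N^2k^{-3}\log K_\delta$ and its reciprocal are tight. This is the meaning of $\Theta$ in the abstract.

The obstruction is the curvature of the sphere. The overlaps reveal the leading coordinates $x_i=\mathbf u_i\cdot\sigma/\sqrt N$ with precision $k^{-1/2}$, while $\sum_{i>m}x_i^2$ fluctuates by only $N^{-1/3}m^{-1/6}$. These scales agree at $m=k^3/N^2$. An $m$-dimensional image of $Y$ therefore lies in a thin spherical shell, and a Gaussian that fits inside the shell covers an exponentially small part of its law.

The measure $\nu$ is also a mixture of two product measures. Define $\Delta_K^{\rm prod}$ as above, using arbitrary product probability measures on $\mathbb R^k$ as components.

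**Theorem 2.2.** *Assume (1.1), and let $\Psi=\min\{k^3/N,\,(k^4/N)^{1/3}\}$. Then, in probability,*
$$\Delta^{\rm prod}_K\to0\quad\text{if }\ \frac{\Psi}{\log K}\to0,\qquad\qquad \Delta^{\rm prod}_K\to1\quad\text{if }\ \frac{\Psi}{\log K}\to\infty.$$

The two expressions in $\Psi$ cross at $k=N^{2/5}$.

Our last theorem describes the breakdown of (1.2) and of its corrected version
$$\tilde\nu=\sum_\pm p_\pm\,\mathcal N\big(\Sigma\mathbf H\pm\sqrt{q_N}\,\mathbf n_1,\;T\Sigma\big).$$
Let $\alpha_1>\alpha_2>\cdots$ be the GOE Airy point process, and let $\mathbb E_z$ average over independent standard normal variables $z_i$.

**Theorem 2.3.** *Assume (1.1).*

*(a) If $k/N^{1/3}\to\kappa\in[0,\infty)$, then*
$$d(\mu,\nu)\Rightarrow d\Big(\bigotimes_{i\ge2}\mathcal N\Big(0,1+\frac{\kappa}{\alpha_1-\alpha_i}\Big),\ \bigotimes_{i\ge2}\mathcal N(0,1)\Big).$$

*(b) If $k/N^{2/3}\to\tau\in[0,\infty)$, then*
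$$d(\mu,\tilde\nu)\Rightarrow 2\,\mathbb E_z\,\Phi\bigg(\frac14\sqrt{\frac{\tau T}{1-T}}\ \Big|\sum_{i\ge2}\frac{z_i^2-1}{\alpha_1-\alpha_i}\Big|\bigg)-1.$$

*Each limit vanishes when its parameter is $0$ and lies in $(0,1)$ almost surely otherwise. If the ratio in (a) or (b) tends to infinity, the corresponding distance tends to $1$ in probability.*

### 2.1 Application to the joint law of $k$ spins

**Corollary 2.4.** *Assume (1.1) with $\mathbf H=0$. Theorem 2.1 remains true when $\mu$ is replaced by the Gibbs law of $(\sigma_1,\dots,\sigma_k)$. If $k=o(\sqrt N)$, so does Theorem 2.2.*

Thus the approximation of $o(N)$ spins by one Gaussian in [DF] has no low temperature analogue with boundedly many Gaussians.

### 2.2 Comparison with the results of [CW] and [LS2]

The papers [CW, LS2] treat one field and give polynomial error terms for generating functions. We do not pursue rates. For a fixed direction, the generating function of $Y$ involves at most two independent fields, by rotation invariance. It therefore cannot detect the effects above, which is why we use total variation.

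The quantity $q_N$ already appears in the expansions of [LS1, LS2]. In place of their contour integrals, we compare the Gibbs measure directly with a Gaussian measure in the eigenbasis. This picture is familiar: it underlies the prediction of Baik, Le Doussal and Wu recorded in [LS1, (2.15)], and Du and Huang [DH] use a conditioned Gaussian at $T=1$.

Our upper bounds also use the soft covering method of Wyner [Wy] and Han–Verdú [HV] (compare [Au]), with variances split as in the reverse water-filling of rate distortion theory.

## 3 Preliminaries

### 3.1 Defining the event on which our results hold

Put $a_i=N^{2/3}(\lambda_i-2)$, so that $w_i=N^{-1/3}/(a_1-a_i)$. We use the following known facts.

1. For fixed $r$, $(a_1,\dots,a_r)\Rightarrow(\alpha_1,\dots,\alpha_r)$, and the limit points are almost surely distinct [RRV].
2. The variable $N^{1/3}(s_1-1)$ converges in distribution [LS1, Section 6].
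3. The expected spectral distribution function of the $N\times N$ GUE is uniformly within $C/N$ of that of the semicircle law [GT].
4. Superpose the spectra of independent GOE matrices of sizes $N$ and $N+1$ with the same entry variances. The even-numbered points have the law of the $N\times N$ GUE spectrum [FR].

For $L\ge1$, define
$$\mathcal E_L=\big\{L^{-1}i^{2/3}\le a_1-a_i\le Li^{2/3}\ \text{ for }2\le i\le N\big\}\cap\big\{|s_1-1|\le LN^{-1/3}\big\}.$$

**Lemma 3.1.** $\lim_{L\to\infty}\liminf_{N\to\infty}\mathbb P(\mathcal E_L)=1$.

*Proof.* We compare with the GUE, as in [LS1, Section 6]. Let $\hat\lambda_j$ have semicircle mass $j/N$ to its right, so that $2-\hat\lambda_j\asymp(j/N)^{2/3}$. Let $X_j$ and $X_j'$ count the eigenvalues above $\hat\lambda_j$ of the two matrices in fact 4.

Then $\lfloor(X_j+X_j')/2\rfloor$ is a GUE count. Its mean is $j+O(1)$ by fact 3, and its variance is at most its mean because the GUE is determinantal. Interlacing gives $0\le\mathbb EX_j'-\mathbb EX_j\le1$. Hence $\mathbb EX_j=j+O(1)$ and $\operatorname{Var}X_j\le\operatorname{Var}(X_j+X_j')\le Cj$.

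By Chebyshev's inequality, with probability at least $1-C/j_0$ we have $j/2\le X_j\le3j/2$ for every power of two $j\in[j_0,N]$. For $4j_0\le i\le N/4$, use this with $j\in(i/4,i/2]$ and with $j\in[2i,4i)$ to get $-a_i\asymp i^{2/3}$. Since $a_1$ is tight, the required bounds follow for $i_0\le i\le N/4$, where $i_0$ is a large constant.

Fact 1 handles $i<i_0$. Monotonicity and $\mathbb P(\|M\|\le3)\to1$ handle $i>N/4$. Fact 2 gives the condition on $s_1$. ∎

Passing to the limit shows that $\inf_{i\ge2}i^{-2/3}(\alpha_1-\alpha_i)>0$ almost surely. In particular, $\sum_{i\ge2}(\alpha_1-\alpha_i)^{-2}<\infty$.

**Convention.** From now on we fix $L$ and an arbitrary sequence of matrices $M\in\mathcal E_L$. An estimate valid for every such sequence is uniform on $\mathcal E_L$, so Lemma 3.1 removes the conditioning. Constants may depend on $L$, $T$ and $\sup|\mathbf H|$.

The symbols $O_P$, $o_P$ and the phrase "with high probability" refer jointly to $G$ and any auxiliary variables. We write $\mathbb P_*$, $\mathbb E_*$ and $\mathcal L_*$ for probability, expectation and law given the disorder. By Markov's inequality, an event of probability $o(1)$ has $\mathbb P_*$-probability $o_P(1)$. We pass to subsequences freely.

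### 3.2 Preliminaries from probability

On $\mathcal E_L$ we have $w_i\asymp N^{-1/3}i^{-2/3}$, and therefore
$$\sum_{i=2}^mw_i+|s_m-1|\le C\Big(\frac mN\Big)^{1/3},\qquad \sum_{i>m}w_i^2\le CN^{-2/3}m^{-1/3},\qquad \sum_{i\ge2}w_i^3\le \frac CN.\tag{3.1}$$

**Lemma 3.2.**

*(a) For $1\le m\le k$, $\|\Sigma_m-I\|=O_P(kN^{-1/3}m^{-2/3})$. In particular, $\Sigma\ge\Sigma_k\ge(1-o_P(1))I$.*

*(b) $\mathbb E(\Sigma_m-s_mI)^2=(k+1)\big(\sum_{i>m}w_i^2\big)I$.*

*(c) $\max_{j,l}|\Sigma_{jl}-\delta_{jl}|=O_P(k^{1/4}N^{-1/3})$.*

*(d) The Gram matrix of any $o(k)$ prescribed vectors among the $\mathbf n_i$ is $k(I+o_P(1))$ in operator norm.*

*Proof.* For a unit vector $\mathbf e$, Bernstein's inequality gives
$$|\mathbf e\cdot(\Sigma_m-s_mI)\mathbf e|\le C\Big(x\sum_{i>m}w_i^2\Big)^{1/2}+Cxw_{m+1}$$
outside probability $2e^{-x}$. Take $x$ to be a large multiple of $k$ and use a $\frac14$-net of size $9^k$. Then (3.1) gives (a).

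Part (b) follows from $\mathbb E(\mathbf n_i\mathbf n_i^{\mathsf T}-I)^2=(k+1)I$. For (c), each of the $k^2$ entries of $\Sigma-I$ has eighth moment $O(N^{-8/3})$. Part (d) is the standard fact that the singular values of a $k\times m$ Gaussian matrix, $m\le k$, are $\sqrt k+O_P(\sqrt m)$. ∎

We need two facts about Gaussian measures. Pinsker's inequality gives
$$d\big(\mathcal N(y_1,\Gamma_1),\mathcal N(y_2,\Gamma_2)\big)\le|\Gamma_1^{-1/2}(y_1-y_2)|+2\|\Gamma_1^{-1/2}\Gamma_2\Gamma_1^{-1/2}-I\|_{\rm HS}.\tag{3.2}$$
The Carbery–Wright inequality [CaW, Theorem 8] gives an absolute constant $C$ such that, for every Gaussian measure $\gamma$ and every polynomial $p$ of degree at most two,
$$\gamma(|p|\le\delta)\le C\big(\delta/\|p\|_{L^2(\gamma)}\big)^{1/2}.\tag{3.3}$$

### 3.3 Gaussian representation

Let $z=(z_2,\dots,z_N)$ be standard Gaussian and independent of the disorder. Given the disorder and $z$, let $\epsilon=\pm1$ with probability $p_\pm$. Put $h_i=\mathbf H\cdot\mathbf n_i$ and
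$$\xi_i=\sqrt{Tw_i}\,z_i,\qquad Q=\sum_{i\ge2}(\xi_i+w_ih_i)^2,\qquad \rho=\sqrt{(1-Q)_+}.$$
For a real random variable $u$, write
$$Y[u]=\Sigma\mathbf H+\epsilon u\,\mathbf n_1+\sum_{i\ge2}\xi_i\mathbf n_i.$$
Note that $\tilde\nu=\mathcal L_*(Y[\sqrt{q_N}])$. By (3.1),
$$\mathbb E(Q-|\xi|^2)^2\le C/N,\qquad \mathbb E(|\xi|^2-Ts_1)^2\le CN^{-2/3}.\tag{3.4}$$
Since $q_N=q+O(N^{-1/3})$, a Taylor expansion gives
$$\rho=\sqrt{q_N}-\frac{|\xi|^2-Ts_1}{2\sqrt{q_N}}+O_P(N^{-1/2}).\tag{3.5}$$

**Lemma 3.3.** $d\big(\mu,\mathcal L_*(Y[\rho])\big)=o_P(1)$.

*Proof.* In the coordinates $x_i=\mathbf u_i\cdot\sigma/\sqrt N$ we have $Y=\sum_ix_i\mathbf n_i$. The Gibbs density of $(\operatorname{sgn}x_1,x_2,\dots,x_N)$ is proportional to
$$\frac1{|x_1|}\exp\Big(-\sum_{i\ge2}\frac{x_i^2}{2Tw_i}+\beta\sum_{i\ge1}h_ix_i\Big),\qquad x_1^2=1-\sum_{i\ge2}x_i^2>0.$$
Its density relative to the law of $(\epsilon,(\xi_i+w_ih_i)_{i\ge2})$ is therefore proportional to
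$$\mathcal R=\frac{\sqrt q}{\rho}\,\mathbf 1_{\rho>0}\,e^{\beta h_1\epsilon(\rho-\sqrt q)}.$$

It suffices to show that $\mathbb E_*|\mathcal R-1|=o_P(1)$. We have $\mathcal R\to1$ in probability, and the exponential factor is at most $e^{\beta|h_1|}=O_P(1)$. So only the region $\rho<\sqrt q/2$ needs attention. By (3.4) and Chebyshev's inequality,
$$\mathbb E_*[\rho^{-1};\,N^{-1/2}<\rho<\sqrt q/2]=O_P(N^{1/2-2/3}).$$
The sum of the first two squares in $Q$ has density at most $(2T\sqrt{w_2w_3})^{-1}\le CN^{1/3}$, and hence so does $Q$. Thus
$$\mathbb E_*[\rho^{-1};\,0<\rho\le N^{-1/2}]\le CN^{1/3}\int_0^{1/N}u^{-1/2}\,du\to0.\qquad∎$$

### 3.4 Approximation lemmas

The next three lemmas are proved in Section 7. The first allows a small change in $\rho$ to be absorbed by the Gaussian noise.

**Lemma 3.4.** *Let $\mathbf v=(v_i)_{i\ge2}$ depend only on the disorder and satisfy*
$$\sum_i\sqrt{Tw_i}\,v_i\mathbf n_i=\mathbf n_1,\qquad \sum_iw_i^2v_i^2=o_P(1).$$
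*Write $z=z^\perp+\zeta\mathbf v/|\mathbf v|$ with $z^\perp\perp\mathbf v$. Let $\mathcal F$ be a $\sigma$-field independent of $\zeta$, and suppose that $G$, $\epsilon$, $z^\perp$ and $\hat\rho$ are $\mathcal F$-measurable. If $|\mathbf v|(\rho-\hat\rho)=o_P(1)$, then the conditional laws of $Y[\rho]$ and $Y[\hat\rho]$ given $\mathcal F$ are at distance $o_P(1)$.*

The second replaces the sphere locally by a plane.

**Lemma 3.5.** *Let $0\le\tilde w_i\le w_i$ depend only on $M$, with $\tilde w_i=w_i$ for $i>k$ and $k\sum_{i\ge2}\tilde w_i^2\to0$. Write $\xi=\xi'+\xi''$, where all coordinates of $\xi'$ and $\xi''$ are independent centered Gaussians, with variances $T(w_i-\tilde w_i)$ and $T\tilde w_i$ respectively. Put*
$$\bar\rho=\sqrt{q_N}-\frac{|\xi'|^2-\mathbb E|\xi'|^2+2\xi'\cdot\xi''}{2\sqrt{q_N}}.$$
*Then the conditional laws of $Y[\rho]$ and $Y[\bar\rho]$ given $(G,\epsilon,\xi')$ are at distance $o_P(1)$.*

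Taking $\tilde w_i=w_i$ gives $\bar\rho=\sqrt{q_N}$. Together with Lemma 3.3, this shows that
$$d(\mu,\tilde\nu)=o_P(1)\qquad\text{if }k=o(N^{2/3}).\tag{3.6}$$

The third is a form of the soft covering lemma.

**Lemma 3.6.** *Let $V$ be a random vector with covariance $\Gamma$, and let $Z\sim\mathcal N(0,\Gamma_0)$ be independent of it, with $\Gamma_0>0$. Put $\mathcal I=\frac12\log\det(I+\Gamma_0^{-1}\Gamma)$. For $J\ge2$ independent copies $V_1,\dots,V_J$ of $V$,*
$$\mathbb E\,d\Big(\mathcal L(V+Z),\ \frac1J\sum_{j=1}^J\mathcal N(V_j,\Gamma_0)\Big)\le J^{-1/4}+\frac{2(\mathcal I+1)}{\log J}.$$

## 4 Proof of Theorem 2.1

### 4.1 The lower bound

Suppose that $\log K=o(k^3/N^2)$, and set
$$m=\lfloor k^3/N^2\rfloor,\qquad r=\lceil\log K\rceil,\qquad \omega=(m/r)^{1/36}.$$
Then $r=o(m)$, $m=o(k)$ and $\omega\to\infty$.

**Step 1: a thin shell.** Let $B$ be the $k\times m$ matrix with columns $\mathbf n_1,\dots,\mathbf n_m$, and let $B^+=(B^{\mathsf T}B)^{-1}B^{\mathsf T}$. Define
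$$X=B^+(Y[\rho]-\Sigma\mathbf H)=(\epsilon\rho,\xi_2,\dots,\xi_m)+\eta,\qquad \eta=B^+\sum_{i>m}\xi_i\mathbf n_i.\tag{4.1}$$
Affine maps preserve Gaussian mixtures and do not increase $d$. By Lemma 3.3, it is enough to separate $\mathcal L_*(X)$ from all mixtures of $K$ Gaussians on $\mathbb R^m$.

Let $S=\sum_{i>m}\xi_i^2$. Conditionally on $B$ and $\xi$,
$$\eta\sim\mathcal N\big(0,S(B^{\mathsf T}B)^{-1}\big),\qquad \|S(B^{\mathsf T}B)^{-1}\|=O_P(1/k),\tag{4.2}$$
where the bound comes from Lemma 3.2(d). Hence $\eta_1$ and $\sum_{i=2}^m\xi_i\eta_i$ are $O_P(k^{-1/2})$, and
$$|\eta|^2=S\operatorname{tr}(B^{\mathsf T}B)^{-1}+O_P(\sqrt m/k).$$
By (3.4) and (3.1),
$$\rho^2+\sum_{i=2}^m\xi_i^2=1-S+O_P(N^{-1/2}),\qquad S=Ts_m+O_P(N^{-1/3}m^{-1/6}).$$
Our choice of $m$ makes the last error $O_P(k^{-1/2})$. Therefore
$$|X|^2=R+O_P(k^{-1/2}),\qquad R=1-Ts_m\big(1-\operatorname{tr}(B^{\mathsf T}B)^{-1}\big),$$
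and $R$ depends only on the disorder. So the shell
$$\mathcal S=\big\{x\in\mathbb R^m:\ \big||x|^2-R\big|\le\omega k^{-1/2}\big\}$$
satisfies $\mathbb P_*(X\in\mathcal S)=1-o_P(1)$.

**Step 2: wide and narrow Gaussians.** Call $\gamma=\mathcal N(y,\Gamma)$ *wide* if $\|\Gamma\|_{\rm HS}>\omega^2k^{-1/2}$, and *narrow* otherwise. Under $\gamma$, the variance of $|x|^2$ is at least $2\|\Gamma\|_{\rm HS}^2$. By (3.3), every wide Gaussian satisfies $\gamma(\mathcal S)\le C\omega^{-1/2}$.

Let $\Pi$ be the projection onto coordinates $2,\dots,r+1$, and put $t^2=\omega^3\sqrt{r/k}$. For a narrow Gaussian,
$$\operatorname{tr}(\Pi\Gamma)\le\sqrt r\,\|\Gamma\|_{\rm HS}\le t^2/\omega.$$
It therefore gives mass at least $1-1/\omega$ to the cylinder $\mathcal C_y=\{x:|\Pi(x-y)|\le t\}$.

**Step 3: cylinders have small Gibbs mass.** By (4.2), $|\Pi\eta|^2=O_P(r/k)=o_P(t^2)$. If $|\Pi\eta|\le t$ and $X\in\mathcal C_y$, then $(\xi_2,\dots,\xi_{r+1})$ lies in a ball of radius $2t$ determined by $y$.

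This vector has density at most $(2\pi Tw_{r+1})^{-r/2}$, and the ball has volume at most $(8\pi et^2/r)^{r/2}$. Moreover,
$$\frac{t^2}{rw_{r+1}}\le C\omega^3r^{1/6}N^{1/3}k^{-1/2}\le C\omega^3(r/m)^{1/6}=C\omega^{-3}.$$
Hence, uniformly in $y$,
$$\mathbb P_*(X\in\mathcal C_y,\ |\Pi\eta|\le t)\le(C\omega^{-3})^{r/2}.$$

**Step 4: a separating set.** Given a mixture of $K$ Gaussians, remove from $\mathcal S$ the cylinders of its narrow components, and call the result $\mathcal A$. By Step 2, every component gives $\mathcal A$ mass $O(\omega^{-1/2})$, and so does the mixture. Since $K\le e^r$,
$$\mathbb P_*(X\notin\mathcal A)\le\mathbb P_*(X\notin\mathcal S)+\mathbb P_*(|\Pi\eta|>t)+(Ce^2\omega^{-3})^{r/2}=o_P(1).$$
Neither bound depends on the mixture. Thus $\Delta_K^{\rm Gauss}\to1$ in probability.

### 4.2 The upper bound

Suppose that $k^3/N^2=o(\log K)$. If $K$ is bounded, (3.6) applies. So assume that $K\to\infty$. Since $k^3/N^2=o(k)$, we can choose integers $1\le m\le k$ with
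$$k^3/N^2=o(m),\qquad m=o(\log K).$$
Put $\tilde w_i=\min\{w_i,w_{m+1}\}$. By (3.1), $k\sum_i\tilde w_i^2\le CkN^{-2/3}m^{-1/3}\to0$, so Lemma 3.5 applies. Given $(G,\epsilon,\xi')$, the vector $Y[\bar\rho]$ is affine in $\xi''$. Its conditional law is therefore a Gaussian measure, which we call $\gamma_{\epsilon,\xi'}$.

Apply Lemma 3.6 with $V=\xi'$, $Z=\xi''$ and $J=\lfloor K/2\rfloor$. Here
$$\mathcal I=\frac12\sum_{i=2}^m\log\frac{w_i}{w_{m+1}}\le\frac12\sum_{i=2}^m\log\Big(L^2\Big(\frac{m+1}{i}\Big)^{2/3}\Big)\le Cm=o(\log K).$$
Replacing $\xi'$ by a uniform choice among $V_1,\dots,V_J$ thus changes the law of $\xi$ by $o(1)$ in expected distance. The same is true of $Y[\rho]$, which is a function of $(G,\epsilon,\xi)$.

Each $V_j$ has the law of $\xi'$, so Lemmas 3.3 and 3.5 now give
$$\mathbb E\,d\Big(\mu,\ \frac1J\sum_{j=1}^J\sum_\pm p_\pm\gamma_{\pm,V_j}\Big)\to0.$$
This mixture has at most $K$ components. ∎

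## 5 Proof of Theorem 2.2

Write $\kappa_N=kN^{-1/3}$ and $m_*=\min\{\kappa_N^6,k\}$, so that $\Psi=\kappa_Nm_*^{1/3}$.

### 5.1 The lower bound

Suppose that $\log K=o(\Psi)$. Then $\kappa_N\to\infty$. Since also $\kappa_N^{3/2}=k\sqrt{k/N}=o(k)$, we can choose integers $m$ with
$$\kappa_N^{3/2}\le m=o(m_*),\qquad \log K=o(\kappa_Nm^{1/3}).$$
Put $\theta=\kappa_Nm^{-2/3}$. Then
$$\theta\le1,\qquad (k/N)^{1/3}=o(\theta),\qquad \sqrt m+\log K=o(m\theta).\tag{5.1}$$

**Step 1: directions of excess variance.** Let $\ell_1\ge\dots\ge\ell_k$ be the eigenvalues of $\Sigma$. The matrix $\Sigma-\Sigma_m$ has rank less than $m$, so $\ell_{m+1}\le\|\Sigma_m\|=O_P(1)$ by Lemma 3.2(a). Also,
$$\Sigma\ge w_{2m+1}\sum_{i=2}^{2m+1}\mathbf n_i\mathbf n_i^{\mathsf T}+\Sigma_k.$$
By Lemma 3.2(a),(d) and (5.1), there is a constant $c>0$ such that, with high probability,
$$\ell_{2m}\ge\tfrac12kw_{2m+1}+1-O_P\big((k/N)^{1/3}\big)\ge1+2c\theta.$$
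By Lemma 3.2(c), $\max_{j,l}|\Sigma_{jl}-\delta_{jl}|=o_P(\theta)$.

Let $P$ be the orthogonal projection onto the eigenvectors for $\ell_{m+1},\dots,\ell_{2m}$. Let $P^\circ$ be $P$ with its diagonal set to zero. Define
$$F(x)=x\cdot P^\circ x=|Px|^2-\sum_jP_{jj}x_j^2,\qquad W(x)=\sum_jP_{jj}x_j^4,$$
and set
$$\Lambda=cm\theta,\qquad \omega=\Lambda/\sqrt m\to\infty,\qquad U=\omega m=\Lambda^2/\omega.$$

**Step 2: the statistics under the Gibbs law.** Fix a value of $\epsilon$ and put
$$X=T^{-1/2}\big(Y[\rho]-\Sigma\mathbf H-\epsilon\sqrt{q_N}\,\mathbf n_1\big)=X^0+f\mathbf n_1.$$
Here $X^0=T^{-1/2}\sum_i\xi_i\mathbf n_i$ has conditional law $\mathcal N(0,\Sigma)$, and $f=O_P(N^{-1/3})$ by (3.5). This change of variables preserves product measures. It suffices to find a separating set for each sign, since the union of the two sets then works for $Y[\rho]$.

By Step 1, $\mathbb E_*F(X^0)\ge(2-o_P(1))\Lambda$. The conditional variances of the two terms in $F(X^0)$ are
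$$2\sum_{j=m+1}^{2m}\ell_j^2=O_P(m),\qquad 2\sum_{j,l}P_{jj}P_{ll}\Sigma_{jl}^2=O_P(m)+o_P(m^2\theta^2).$$
Both are $o_P(\Lambda^2)$.

The vector $\mathbf n_1$ is independent of $(P,X^0)$, and $|P^\circ X^0|^2=O_P(m)$. Hence $\mathbf n_1\cdot P^\circ X^0$ and $F(\mathbf n_1)$ are $O_P(\sqrt m)$, so $F(X)-F(X^0)=o_P(\Lambda)$. Taking expectations also gives $W(X)=O_P(m)$ and
$$|fP\mathbf n_1|^2=O_P(mN^{-2/3})=o_P(\Lambda).\tag{5.2}$$
In particular, the set $\mathcal S=\{F\ge\Lambda,\ W\le U\}$ satisfies $\mathbb P_*(X\in\mathcal S)=1-o_P(1)$.

**Step 3: product measures that charge $\mathcal S$.** Let $\pi$ be a product measure with $\pi(\mathcal S)>1/\omega$. Coordinates with $P_{jj}=0$ play no role and may be ignored. Let $\pi'$ be $\pi$ conditioned on the box $\{P_{jj}x_j^4\le U\text{ for all }j\}$. This box contains $\mathcal S$, so $\pi\le\pi'$ on subsets of $\mathcal S$. The measure $\pi'$ is again a product measure.

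Using independence and $e^{-u}\le1-u/2$ on $[0,1]$, we get
$$\frac1{e\omega}\le\mathbb E_{\pi'}e^{-W/U}\le\exp\Big(-\frac{\mathbb E_{\pi'}W}{2U}\Big).$$
Thus $\mathbb E_{\pi'}W\le U':=2U\log(e\omega)=o(\Lambda^2)$.

Let $y$ be the mean of $\pi'$ and $D$ its diagonal covariance matrix. Both $D_{jj}^2$ and $D_{jj}y_j^2$ are at most $\mathbb E_{\pi'}x_j^4$. Since $\sum_lP_{jl}^2=P_{jj}\le1$,
$$\|PDP\|_{\rm HS}^2=\sum_{j,l}P_{jl}^2D_{jj}D_{ll}\le\sum_jP_{jj}D_{jj}^2\le U',\qquad \sum_jP_{jj}^2D_{jj}y_j^2\le U'.\tag{5.3}$$

Suppose first that $|Py|^2\le\Lambda/4$. Then $\mathbb E_{\pi'}F=F(y)\le\Lambda/4$, and (5.3) gives
$$\operatorname{Var}_{\pi'}F=4\sum_jD_{jj}(P^\circ y)_j^2+2\sum_{j\ne l}P_{jl}^2D_{jj}D_{ll}\le8\sqrt{U'}\,|Py|^2+10U'=o(\Lambda^2).$$
Hence $\pi(\mathcal S)=o(1)$.

Suppose instead that $|Py|^2>\Lambda/4$, and put $\mathbf e=Py/|Py|$. Under $\pi'$, the variable $\mathbf e\cdot x$ has mean greater than $\sqrt\Lambda/2$ and variance at most $\sqrt{U'}=o(\Lambda)$. So the half-space $\mathcal C=\{\mathbf e\cdot x>\sqrt\Lambda/4\}$ satisfies $\pi(\mathcal S\setminus\mathcal C)=o(1)$. On the other hand, $\mathbf e$ lies in the range of $P$, so
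$$\mathbb P_*\big(X\in\mathcal C,\ |fP\mathbf n_1|\le\sqrt\Lambda/8\big)\le\mathbb P_*\big(\mathbf e\cdot X^0>\sqrt\Lambda/8\big)\le e^{-\Lambda/(128\ell_{m+1})}.$$

**Step 4: a separating set.** Given a mixture of $K$ product measures, remove from $\mathcal S$ all half-spaces arising in the second case, and call the result $\mathcal A$. Every component gives $\mathcal A$ mass $o(1)$, uniformly. By (5.1) and (5.2),
$$\mathbb P_*(X\notin\mathcal A)\le o_P(1)+Ke^{-\Lambda/(128\ell_{m+1})}=o_P(1),$$
again uniformly in the mixture. Thus $\Delta_K^{\rm prod}\to1$ in probability.

### 5.2 The upper bound

Suppose that $\Psi=o(\log K)$. If $K$ is bounded, then $k=o(N^{1/3})$, and we use the case $\kappa=0$ of Theorem 2.3(a). Its proof in Section 6.1 does not rely on this section.

If $K\to\infty$, we may assume that one of the following holds.

- **(i)** $\kappa_Nk^{1/3}=o(\log K)$. Take $m=k$.
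- **(ii)** $\kappa_Nk^{1/3}\ge c\log K$ and $\kappa_N^3=o(\log K)$. Take an integer $m\ge1$ with $\kappa_N^6=o(m)$ and $\kappa_Nm^{1/3}=o(\log K)$. Then $m=o(k)$.

In both cases Lemma 3.5 applies with $\tilde w_i=w_i\mathbf 1_{i>m}$, and $\xi'\cdot\xi''=0$. Given $(G,\epsilon)$, we can therefore write $Y[\bar\rho]=V+Z$, where $V$ is a function of $\xi'$ and $Z\sim\mathcal N(0,T\Sigma_m)$ is independent of $V$. By (3.1),
$$\operatorname{tr}\operatorname{Cov}V=O_P\big(kN^{-2/3}+k(m/N)^{1/3}\big)=O_P(\kappa_Nm^{1/3})=o_P(\log K).\tag{5.4}$$

In case (ii), replace $\Sigma_m$ by $s_mI$. By Lemma 3.2(b) and (3.2), this costs $O_P(\kappa_Nm^{-1/6})=o_P(1)$.

In case (i), let $s$ be the least eigenvalue of $\Sigma_k$, and move an independent $\mathcal N(0,T(\Sigma_k-sI))$ summand from $Z$ to $V$. By Lemma 3.2(a), its covariance has trace $O_P(\kappa_Nk^{1/3})$, so (5.4) still holds.

In either case the covariance of $Z$ is now a scalar matrix $(T+o_P(1))I$. Apply Lemma 3.6 for each sign, with $J=\lfloor K/2\rfloor$. We have $\mathcal I\le\frac12\operatorname{tr}(\Gamma_0^{-1}\Gamma)=o_P(\log K)$, and all the resulting components are product measures. ∎

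## 6 Proof of Theorem 2.3 and Corollary 2.4

When the ratio in Theorem 2.3 diverges, the claim follows from the lower bounds in Theorems 2.1 and 2.2 with $K=2$.

For the remaining cases, we first note that the two signs can be treated separately when $k\to\infty$. The variable $\mathbf n_1\cdot\Sigma\mathbf n_1/|\mathbf n_1|^2$ has the law of a diagonal entry of $\Sigma$, so
$$\mathbf n_1\cdot\Sigma\mathbf n_1=(1+o_P(1))|\mathbf n_1|^2.\tag{6.1}$$
The Gaussian noise in the direction of $\mathbf n_1$ is thus of order one, while $|\mathbf n_1|\to\infty$. A hyperplane orthogonal to $\mathbf n_1$ therefore separates the $+$ components from the $-$ components of the mixtures compared below, up to mass $o_P(1)$. The distance between two such mixtures is then the $p_\pm$-average of the distances between corresponding components, up to $o_P(1)$.

### 6.1 The window $k\sim N^{1/3}$

By (3.6) we may replace $\mu$ by $\tilde\nu$. Lemma 3.2(b) and (3.1) show that
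$$|\Sigma\mathbf H-\mathbf H|+|\sqrt{q_N}-\sqrt q|\,|\mathbf n_1|=O_P(\sqrt k\,N^{-1/3})=o_P(1).$$
By (3.2), we may then replace the means in $\tilde\nu$ by those in $\nu$. If $\kappa=0$, we also have $\|\Sigma-I\|_{\rm HS}=o_P(1)$, which completes the proof. If $\kappa>0$, separating the signs gives
$$d(\mu,\nu)=d\big(\mathcal N(0,\Sigma),\mathcal N(0,I)\big)+o_P(1).$$

Fix $r$, and replace $\Sigma$ by $I+\sum_{i=2}^rw_i\mathbf n_i\mathbf n_i^{\mathsf T}$. By (3.2) and Lemma 3.2(b), the expected cost is at most
$$2\,\mathbb E\|\Sigma_r-I\|_{\rm HS}\le Cr^{-1/6}+o(1).$$
By Lemma 3.2(d), the eigenvalues of the new matrix that differ from $1$ are $1+\kappa/(a_1-a_i)+o_P(1)$, for $2\le i\le r$.

Now let $N\to\infty$ using fact 1, then $r\to\infty$, and finally $L\to\infty$. This proves the convergence in (a). For $\kappa>0$, the two infinite product measures are distinct. They are equivalent by Kakutani's theorem, since $\sum_i(\alpha_1-\alpha_i)^{-2}<\infty$. So the limit lies in $(0,1)$.

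### 6.2 The window $k\sim N^{2/3}$

The case $\tau=0$ is (3.6), so let $\tau>0$. Put
$$v_i=\sqrt{\beta w_i}\;\mathbf n_i\cdot\Sigma^{-1}\mathbf n_1,\qquad i\ge2.$$
Then $\sum_i\sqrt{Tw_i}\,v_i\mathbf n_i=\mathbf n_1$, and
$$|\mathbf v|^2=\beta\,\mathbf n_1\cdot\Sigma^{-1}\mathbf n_1=(\beta+o_P(1))k.$$
The upper bound here comes from Lemma 3.2(a), and the lower bound from (6.1) and Cauchy–Schwarz.

Let $m=\lfloor\log N\rfloor$. Averaging over $\mathbf n_1$ gives $\sum_{i=2}^mv_i^2=O_P(k(m/N)^{1/3})$. Hence
$$\sum_iw_i^2v_i^2\le w_2^2\sum_{i=2}^mv_i^2+w_{m+1}^2|\mathbf v|^2=o_P(1).$$

Decompose $z$ as in Lemma 3.4. Then
$$\sum_i\xi_i\mathbf n_i=y^\perp+\zeta\,\frac{\mathbf n_1}{|\mathbf v|},\qquad y^\perp=\sum_i\sqrt{Tw_i}\,z_i^\perp\mathbf n_i.$$
The vector $y^\perp$ lies in the hyperplane orthogonal to $\Sigma^{-1}\mathbf n_1$, which is complementary to $\mathbf n_1$.

Define $B$ and $\eta$ as in (4.1), with the present $m$. Coordinates $2,\dots,m$ of $B^+y^\perp$ equal $\xi_i+\eta_i$. Consequently
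$$\hat\rho=\sqrt{q_N}-\frac1{2\sqrt{q_N}}\sum_{i=2}^m\big((\xi_i+\eta_i)^2-Tw_i\big)$$
is a function of $G$ and $y^\perp$. By (3.5), (3.1) and (4.2),
$$\rho-\hat\rho=O_P\big(N^{-1/2}+N^{-1/3}m^{-1/6}+k^{-1/2}(m/N)^{1/6}+m/k\big)=o_P(k^{-1/2}).$$
Lemmas 3.3 and 3.4 allow us to replace $\mu$ by $\mathcal L_*(Y[\hat\rho])$.

For a fixed sign, $Y[\hat\rho]$ and $Y[\sqrt{q_N}]$ have the same hyperplane component. Given that component, their coordinates along $\mathbf n_1/|\mathbf v|$ are normal with variance one, and their means differ by $|\mathbf v|\,|\hat\rho-\sqrt{q_N}|$. Separating the signs, we obtain
$$d(\mu,\tilde\nu)=2\,\mathbb E_*\Phi\big(\tfrac12|\mathbf v|\,|\hat\rho-\sqrt{q_N}|\big)-1+o_P(1).$$
By (3.5),
$$|\mathbf v|\,|\hat\rho-\sqrt{q_N}|=\frac12\sqrt{\frac{\tau T}{1-T}}\ \Big|\sum_{i=2}^N\frac{z_i^2-1}{a_1-a_i}\Big|+o_P(1).$$
The terms with $i>r$ have total variance at most $Cr^{-1/3}$, so we may pass to the limit as in Section 6.1. The limiting series is almost surely finite and nonzero, which places the limit in $(0,1)$. ∎

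### 6.3 Proof of Corollary 2.4

Let $A=(GG^{\mathsf T}/N)^{-1/2}$. Then $AY=(GG^{\mathsf T})^{-1/2}G\sigma$ lists the coordinates of $\sigma$ in an orthonormal $k$-frame that is independent of $M$. Since $\mathbf H=0$ and the GOE is orthogonally invariant, the Gibbs laws of $AY$ and $(\sigma_1,\dots,\sigma_k)$ are identically distributed random measures. An invertible linear map does not change $\Delta_K^{\rm Gauss}$, which proves the first claim.

Now let $k=o(\sqrt N)$. We have $\|A-I\|=O_P(\sqrt{k/N})$, $\|\Sigma^{-1}\|=O_P(1)$ and $\operatorname{tr}\Sigma=O_P(k)$. Hence
$$|(A-I)\mathbf n_1|+\|\Sigma^{-1/2}(A-I)\Sigma^{1/2}\|_{\rm HS}=O_P(k/\sqrt N)=o_P(1).$$
By (3.2), applying $A$ changes $\tilde\nu$ by $o_P(1)$. By (3.6), it changes $\mu$ by $o_P(1)$ as well. ∎

## 7 Proofs of the approximation lemmas

*Proof of Lemma 3.4.* Let $\mathbf e=\mathbf v/|\mathbf v|$ and $b=(\sum_iw_i^2e_i^2)^{1/2}\le w_2$. Write $Q(t)$ and $\rho(t)$ for the values of $Q$ and $\rho$ at $z^\perp+t\mathbf e$. Then
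$$Q'(t)=2T\sum_iw_ie_iz_i+2T(t-\zeta)\sum_iw_ie_i^2+2\sqrt T\sum_iw_i^{3/2}h_ie_i.$$
On any fixed interval $[-R,R]$, each term is $O_P(b)$. For the first term this is a variance computation. For the other two it follows from Cauchy–Schwarz and $\sum_iw_ih_i^2=O_P(1)$. Thus $Q(t)=T+o_P(1)$ and $\rho'(t)=O_P(b)$, uniformly on the interval.

The $\mathcal F$-measurable function $\phi(t)=\epsilon|\mathbf v|(\rho(t)-\hat\rho)$ therefore satisfies $\phi'=O_P(|\mathbf v|b)=o_P(1)$ locally uniformly. Since $\phi(\zeta)=o_P(1)$, we also have $\phi=o_P(1)$ locally uniformly.

By a change of variables, the conditional law of $\zeta+\phi(\zeta)$ dominates $1-o_P(1)$ times the standard normal law on $[-R+1,R-1]$. As $R$ is arbitrary, these two laws are at distance $o_P(1)$. Finally, there is an $\mathcal F$-measurable vector $y_0$ such that
$$Y[\hat\rho]=y_0+\zeta\,\frac{\mathbf n_1}{|\mathbf v|},\qquad Y[\rho]=y_0+\big(\zeta+\phi(\zeta)\big)\frac{\mathbf n_1}{|\mathbf v|}.\qquad∎$$

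*Proof of Lemma 3.5.* Put $v_i=\sqrt{\beta w_i}\;\mathbf n_i\cdot\Sigma_k^{-1}\mathbf n_1$ for $i>k$, and $v_i=0$ otherwise. Then $\sum_i\sqrt{Tw_i}\,v_i\mathbf n_i=\mathbf n_1$. By Lemma 3.2(a),
$$|\mathbf v|^2=\beta\,\mathbf n_1\cdot\Sigma_k^{-1}\mathbf n_1=O_P(k),\qquad \sum_iw_i^2v_i^2=O_P(kw_{k+1}^2)=o_P(1).$$
Let $\mathcal F$ be generated by $G$, $\epsilon$, $\xi'$ and $z^\perp$. Since $\xi'$ is supported on $i\le k$, the variable $\zeta$ is independent of $\mathcal F$, and $\bar\rho$ is $\mathcal F$-measurable. By (3.5),
$$\rho-\bar\rho=-\frac{|\xi''|^2-\mathbb E|\xi''|^2}{2\sqrt{q_N}}+O_P(N^{-1/2})=O_P\Big(\Big(\sum_i\tilde w_i^2\Big)^{1/2}+N^{-1/2}\Big)=o_P(k^{-1/2}).$$
Apply Lemma 3.4 and average over $z^\perp$. ∎

*Proof of Lemma 3.6.* Let $\varphi$ and $p$ be the densities of $Z$ and $V+Z$, and put $r(v,y)=\varphi(y-v)/p(y)$. Then $\mathbb E\,r(V,y)=1$, and the distance in question is
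$$\frac12\int\Big|\frac1J\sum_jr(V_j,y)-1\Big|\,p(y)\,dy.$$
Split $r$ according to whether $r\le\sqrt J$. The average of the bounded parts has variance at most $J^{-1/2}$, so it contributes at most $J^{-1/4}$ in expectation. The remaining parts contribute at most $\mathbb P(\iota>\frac12\log J)$, where $\iota=\log r(V,V+Z)$.

The mean of $\iota$ is the mutual information between $V$ and $V+Z$. It is at most $\mathcal I$, because Gaussians maximize entropy for a given covariance. The negative part of $\iota$ has mean at most $\sup_{u>0}u\log(1/u)<1$. Markov's inequality applied to the positive part completes the proof. ∎
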